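# Bridging GNN Inference Back to LTL$_f$: Monotone Cascades with Random Biases Decide Exactly the LTL$_f$ Languages with Bounded Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can simulate linear temporal logic on finite traces (LTL$_f$), which suggests learning a formula by training a network and then interpreting it. This approach needs a converse, since a network with real weights need not be equivalent to any formula. We prove one for the *monotone cascades* on which the approach is built: triangular networks with nonnegative self-weights and a piecewise smooth sigmoidal activation. Suppose the biases are drawn once from an arbitrary density. Then the languages decided with bounded error on all traces are exactly the LTL$_f$-definable ones. In particular, a language occupies positive volume in the parameter space of some width if and only if it is definable. For the clipped activation, rational parameters and uniform noise, an equivalent formula can be computed from the noisy network and its error bound. Without noise this fails, even for networks whose output is always 0 or 1. We also find a sharp threshold: when no self-weight exceeds 1, exactly the formulae without *until* survive the noise.

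## Introduction

We study when a neural classifier over traces is an LTL$_f$ formula in disguise. Luo et al. (2022) showed that every formula is simulated by a triangular GNN. Their learner `GLTLf` therefore replaces the discrete search for a formula by a continuous search for parameters, and reads a formula off the result. They observed that the formula is often markedly less accurate than the network, and left interpretable GNN learning as future work.

Behind this loss lies a question about the search space: do the two searches range over the same classifiers? The network computes with real numbers, so it has infinitely many states, and it can amplify a small difference without bound. Known converses avoid this difficulty by assuming finite precision, noise at every step, or a special property of the language. None of them describes the effect of imprecise *parameters*, whose error is the same at every step.

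In this paper, we show that the two searches agree once the biases are imprecise. We consider triangular networks with nonnegative self-weights and a piecewise smooth sigmoidal activation, and draw the biases once, before the trace is read. Theorem 1 states that such a random network decides a language with bounded error if and only if the language is LTL$_f$-definable. The noise may be arbitrarily weak and may have any density. We assume neither finite precision nor regularity, but the error bound must hold on all traces.

The theorem identifies LTL$_f$ with the classifiers that occupy positive volume in parameter space. At fixed width and parameter range, the automaton of such a classifier has size polynomial in the inverse volume (Theorem 2). The range of self-weights matters: the interval $[0,1]$ targeted by `GLTLf` gives volume zero to every language that needs *until* (Theorem 3).

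These results lead to an exact, though not efficient, interpretation algorithm for the clipped activation (Theorem 4). They also characterize what a Bayesian learner over these networks identifies from noisy labels (Corollary 2). Finally, we show that the randomness cannot be replaced by a margin on the output (Theorem 5).

## Preliminaries

**Notation.** Let $\mathbb P$ be a finite set of atomic propositions and $\Sigma=2^{\mathbb P}$. A GNN processes a trace $s_0,\dots,s_n$ from its last state to its first, so we identify the trace with the word $s_n\cdots s_0$. A *language* is a set $\Lambda\subseteq\Sigma^+$. We write $\|\cdot\|$ for the maximum norm.

**Linear temporal logic.** Formulae are built from $\mathbb P$, $\top$ and $\bot$ with $\neg$, $\wedge$, the strong *next* $\mathsf X$ and *until* $\mathsf U$, under the usual finite-trace semantics (De Giacomo and Vardi 2013). A language is *definable* if it is the set of traces satisfying some formula. A deterministic automaton is *counter-free* if for every state $q$ and word $v$ there is $n$ with $qv^n=qv^{n+1}$.

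We use the following classical facts (Schützenberger 1965; Kamp 1968; McNaughton and Papert 1971; Wilke 1999). They do not depend on the direction of reading.

**Property 1.** *A language is definable iff it is first-order definable, iff it is star-free, iff it is regular and its minimal automaton is counter-free. A defining formula is computable from the automaton. Satisfiability of formulae is decidable.*

**Monotone cascades.** An activation $\sigma\colon\mathbb R\to[0,1]$ is *sigmoidal* if:

- it is nondecreasing and 1-Lipschitz, with limits 0 at $-\infty$ and 1 at $+\infty$;
- outside a finite set $Z$ it is twice differentiable, with $|\sigma''|\le\kappa$ for some $\kappa\ge1$.

Examples are the logistic function and the *clipped* activation $\min(\max(0,z),1)$. We fix a sigmoidal $\sigma$ throughout.

**Definition 1.** *A (monotone)* cascade *of width $L$ processes a word $w_1\cdots w_n$ by $\mathbf x_0=\mathbf 0$, $x_{t,j}=\sigma(z_{t,j})$ and*

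$$z_{t,j}=a_jx_{t-1,j}+\sum_{k<j}\big(C_{jk}x_{t,k}+A_{jk}x_{t-1,k}\big)+I_j(w_t,w_{t-1})+b_j\tag{1}$$

*for $1\le j\le L$. The* self-weights *satisfy $a_j\ge0$. The term $I_j$ is a weighted sum of the truth values of $\mathbb P\cup\{\top\}$ in $w_t$ and $w_{t-1}$, with all values in $w_0$ equal to 0. The cascade* accepts *if $x_{n,L}>1/2$.*

We write $\theta=(W,\mathbf b)$, where $W$ collects all weights and $\mathbf b$ the biases. The state after a word $u$ is $\mathbf x(u)$, and the accepted language is $\Lambda_\theta$.

Equation (1) describes the trace classifier of `GLTLf`. Its matrices $\mathbf C$ and $\mathbf A$ are triangular, so its iteration at each vertex ends at the solution of (1), with $a_j=A_{jj}$. Its regularizers target the ranges $[-1,2]$ for $\mathbf C$ and $[0,1]$ for $\mathbf A$.

## Related Work

**Neural learning of LTL$_f$ formulae.** Walke et al. (2021) and Luo et al. (2022) train networks that mimic temporal operators and then discretize them. Wan et al. (2024) constrain the parameters so that they encode a formula faithfully. We ask instead which unconstrained parameters are equivalent to a formula.

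**Expressiveness of cascades and GNNs.** The closest work is that of Knorozova and Ronca. They show that the *regular* languages of sign and tanh cascades with positive self-weights are the star-free ones (2024a). For tanh, they show that regularity follows if the language has an identity letter (2024b). Thus the link between positive self-weights and star-freeness is theirs. We obtain regularity with no hypothesis on the language, and for random classifiers.

Related characterizations assume finite precision (Sarrof, Veitsman, and Hahn 2024; Alsmann, Noori, and Lange 2026) or finitely many limit embeddings (Bonet 2026). Dankowiakowski and Ronca (2025) develop a theory of robust continuous automata.

**Noisy computation.** Rabin (1963) proved that probabilistic automata with an isolated cut point accept regular languages. Analog networks that tolerate perturbations at every step are also regular (Casey 1996; Maass and Orponen 1998), and Gaussian noise at every step leaves only definite languages (Maass and Sontag 1999). These proofs use compactness of a set of states or state distributions.

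When the noise is drawn once, the state is a function of the noise. These functions have no evident compactness, so a different argument is needed. Theorem 2 is a rigorous instance of the link between volume and simplicity studied by Valle-Pérez, Camargo, and Louis (2019).

## Relationship between Random GNNs and LTL$_f$

We first make precise what a network with imprecise biases computes.

**Definition 2.** *An* ensemble *is a probability distribution $\rho$ on the cascades of some fixed width. It is* smooth *if it has the form $f(W,\mathbf b)\,\nu(dW)\,d\mathbf b$ for some probability measure $\nu$. Let $p_\rho(w)=\rho\{\theta\mid w\in\Lambda_\theta\}$. The ensemble* decides *$\Lambda$ with* gap *$\gamma>0$ if $p_\rho(w)-p_\rho(w')\ge\gamma$ whenever $w\in\Lambda$ and $w'\notin\Lambda$.*

Intuitively, smoothness asks only that the biases have a density. The weights may be fixed or random. Examples are a trained network with Gaussian noise added to its biases, and a Bayesian posterior under a prior with a density. Being correct on every trace with probability at least $2/3$ gives gap $1/3$. No individual member of the ensemble has to accept $\Lambda$.

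**Theorem 1.** *For every sigmoidal activation and every language $\Lambda$, the following are equivalent.*

1. *$\Lambda$ is LTL$_f$-definable.*
2. *For some width, $\{\theta\mid\Lambda_\theta=\Lambda\}$ contains a nonempty open set.*
3. *For some width and some $W$, the set $\{\mathbf b\mid\Lambda_{(W,\mathbf b)}=\Lambda\}$ has positive Lebesgue measure.*
4. *Some smooth ensemble decides $\Lambda$ with a positive gap.*

By Fubini's theorem, these conditions are also equivalent to positive volume in the full parameter space of some width.

The main implication is $4\Rightarrow1$. The next example shows its first obstacle: random biases do not make a network stable.

**Example 1.** *Let $\sigma$ be clipped and $x_t=\sigma(\frac32x_{t-1}-\frac12p_t+b)$ with $0<b<\frac18$. Put $y_t=x_t+2b$, and choose $p_t=1$ exactly when $y_{t-1}>\frac12$. Then $y_t=\frac32y_{t-1}-\frac12p_t$ stays in $(2b,\frac34]$, so the neuron never saturates. Along this input, it multiplies small errors by $\frac32$ at every step.*

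The bad input depends on $b$. We show that each *fixed* word is stable for most biases, with a radius that does not depend on its length.

**Definition 3.** *Let $u\in\Sigma^*$ and $w\in\Sigma^+$. A cascade is $\varepsilon$-*stable *at $(u,w)$ if its verdict on $uw$ is unchanged whenever $\mathbf x(u)$ is replaced by a point of $[0,1]^L$ at distance at most $\varepsilon$.*

**Lemma 1.** *There is a constant $c$, depending only on $\sigma$, with the following property. Let $B\ge1$, $0<\delta\le1$ and*

$$\varepsilon(\delta)=\big(\delta^4/(cBL^8)\big)^{L+1}.$$

*Fix $W$ with entries in $[-B,B]$, and fix $(u,w)$. If $\mathbf b$ is uniform in $[-B,B]^L$, then the cascade is $\varepsilon(\delta)$-stable at $(u,w)$ with probability at least $1-\delta$.*

Intuitively, a bounded neuron is monotone in its own bias, so its derivative with respect to that bias is bounded on average. This derivative accumulates all the amplification that the neuron has applied. Hence amplification cannot persist for most biases.

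The second obstacle is that different members of an ensemble revisit their states at different times. We need a single pair of times that works for most of them.

Call a self-map of $[0,1]^d$ *triangular* if its $j$-th output depends only on the first $j$ inputs and is nondecreasing in the $j$-th. Compositions of triangular maps are triangular. Each step of a cascade is triangular once the current and preceding letters are fixed.

**Lemma 2.** *Let $\Theta$ be a compact metric space and $\Gamma$ a finite alphabet. Let $F\colon\Theta\times\Gamma\times[0,1]^d\to[0,1]^d$ be continuous and triangular in its last argument. For every $\eta>0$ there is $m$ such that, for every word $c_1\cdots c_m\in\Gamma^m$ and every random pair $(\theta,\mathbf x_0)$, the orbit $\mathbf x_t=F(\theta,c_t,\mathbf x_{t-1})$ satisfies*

$$\mathbb E\|\mathbf x_s-\mathbf x_t\|<\eta\quad\text{for some }1\le s<t\le m\text{ with }c_s=c_t.$$

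*If $|\Gamma|=1$, we may require $t=s+1$.*

Together, the lemmas let us cut a factor out of every long word while changing the acceptance probability by less than the gap. This yields regularity, and the last clause of Lemma 2 excludes counters. All formal proofs are in the Technical Appendix.

Theorem 1 has a consequence for single networks. A cascade *has a margin* if its outputs $x_{n,L}$ on all traces are bounded away from $1/2$.

**Corollary 1.** *For every $W$ and all $\mathbf b$ outside a meager set, if the cascade $(W,\mathbf b)$ has a margin, then it is equivalent to an LTL$_f$ formula.*

Next, we quantify the implication $3\Rightarrow1$.

**Theorem 2.** *Let $W$ have width $L$ and entries in $[-B,B]$, where $B\ge1$. Suppose that a fraction $\mu>0$ of the biases in $[-B,B]^L$ yield the language $\Lambda$. Then $\Lambda$ has a counter-free automaton with at most*

$$4^{|\mathbb P|}\,(2BL/\mu)^{O(L^2)}$$

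*states, where the implied constant depends only on $\sigma$.*

Finally, we determine which self-weights are needed.

**Theorem 3.** *The languages decided with a positive gap by smooth ensembles whose self-weights are at most 1 are exactly those defined by $\mathsf U$-free formulae. In contrast, for the clipped activation and any $a>1$, every definable language is accepted on a nonempty open set of cascades whose self-weights are below $a$.*

**Example 2.** *With the clipped activation, the standard encoding of $\mathsf Fp=\top\,\mathsf U\,p$ is $x_t=\sigma(x_{t-1}+2p_t+b)$ with $b=0$. Any $b>0$ makes it accept long traces without $p$, and any $b<0$ makes it forget $p$. Theorem 3 shows that adding neurons cannot repair this while the self-weights stay at most 1. The neuron $x_t=\sigma(2x_{t-1}+4p_t+b)$ computes $\mathsf Fp$ for all $-1<b<0$.*

Thus the self-weight range of `GLTLf` ends exactly where *until* begins to have positive volume.

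## Exact Interpretation and Learning

### Interpreting Formulae from Noisy GNNs

Algorithm 1 interprets the majority vote of a network under uniform bias noise.

> **Algorithm 1: Exact Interpretation**
>
> **Input:** A rational cascade with the clipped activation, and rationals $r,\gamma>0$.
>
> **Output:** A formula $\phi$.
>
> 1. Let $\rho$ add independent uniform noise from $[-r,r]$ to the biases, and let $\Lambda=\{w\mid p_\rho(w)>1/2\}$.
> 2. Take an integer $B\ge1$ bounding all parameters of $\rho$. Set $D=(B/r)^L$ and $\eta=\frac\gamma3\,\varepsilon\big(\frac{\gamma}{3D}\big)$.
> 3. Find $m$ satisfying Lemma 2 for this $\eta$ and for two copies of a cascade with parameters in $[-B,B]$.
> 4. Starting from the empty word, explore the automaton whose state after $u$ is $\{w\in\Sigma^*\mid |w|\le m+1,\ uw\in\Lambda\}$.
> 5. Return a formula $\phi$ equivalent to this automaton.

**Theorem 4.** *If $|p_\rho(w)-1/2|\ge\gamma/2$ for every trace $w$, then Algorithm 1 is effective, terminates, and returns a formula defining $\Lambda$.*

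The formula loses no accuracy relative to the majority vote, on traces of any length. We claim no bound on the running time.

### Learning from Noisy Data

Consider a prior that gives every width positive probability and, given the width, has an everywhere positive density on the cascades. Traces are drawn independently from a distribution of full support and labelled according to a target $\Lambda$. Each label is flipped independently with a known probability in $(0,1/2)$.

**Corollary 2.** *If $\Lambda$ is definable, then the posterior probability of $\{\theta\mid\Lambda_\theta=\Lambda\}$ tends to 1 almost surely. Otherwise, this probability is 0 at every sample size.*

## Analysis of the Assumptions

**Random biases.** Call a cascade *crisp* if it has the clipped activation, rational parameters, weights in the ranges targeted by `GLTLf`, and output 0 or 1 on every trace.

**Theorem 5.** *Some crisp cascade accepts a non-regular language. Moreover, no algorithm maps every crisp cascade with a definable language, over any finite $\mathbb P$, to an equivalent formula.*

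So the exceptional set in Corollary 1 can be nonempty, and Theorem 4 has no noise-free analogue.

**Monotonicity and triangularity.** The clipped neuron $x_t=\sigma(2-3x_{t-1})$ accepts the traces of odd length, and so does every small perturbation of it. This language is not definable. The same holds for the cycle $y_t=\sigma(2-3x_{t-1})$, $x_t=\sigma(3y_t-1)$, which has no negative self-weight. Hence neither structural assumption can be dropped.

**Other activations.** The proofs that a decided language is definable, or $\mathsf U$-free definable, use neither the limits of $\sigma$ nor the particular initial state and threshold. After an affine change of coordinates, they therefore cover tanh.

They also cover the leaky activation of slope $\alpha<1$ that `GLTLf` uses in training, provided $\alpha a_j<1$. Indeed, we may first condition on bounded parameters with $\alpha a_j$ bounded away from 1. All pre-activations are then uniformly bounded, so the activation can be truncated without changing any run.

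## Conclusions and Future Work

We have shown that monotone cascades with random biases decide, with bounded error, exactly the LTL$_f$ languages. This gives a converse to the simulation of LTL$_f$ by GNNs, and an exact interpretation procedure for the clipped activation. It also suggests a concrete change to `GLTLf`: allow self-weights above 1.

We have not evaluated this change experimentally. It remains open whether "meager" in Corollary 1 can be replaced by "of measure zero", and whether exact interpretation can be made efficient.

## Technical Appendix

### Proof of Lemma 1

The proof combines a one-parameter averaging estimate, in the spirit of Wegner (1981), with a finite-time stable manifold argument, in the spirit of Pesin (1977).

Add the point $z^*=\sup\{z\mid\sigma(z)\le1/2\}$ to $Z$. Number the steps of $w$ by $t=1,\dots,n$, so that $\mathbf x_0$ now denotes $\mathbf x(u)$. The cascade accepts iff $z_{n,L}>z^*$.

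**Averaging over one bias.** Fix $j$ and all biases except $b_j$. The lower neurons do not depend on $b_j$. By induction along $uw$, the quantity $z_{t,j}-b_j$ is a nondecreasing Lipschitz function of $b_j$, with values in an interval of length at most $B$.

Hence, for all but finitely many $b_j$, neuron $j$ has no pre-activation in $Z$. For these values, $v_{t,j}=\partial z_{t,j}/\partial b_j$ exists, is at least 1, and satisfies

$$v_{t,j}=1+a_j\sigma'(z_{t-1,j})\,v_{t-1,j}\qquad(t\ge2).\tag{2}$$

Integrating over $b_j$ gives $\mathbb E\,v_{t,j}\le3B/(2B)\le2$. Since $z_{t,j}$ grows with slope at least 1, we also have $\Pr[\operatorname{dist}(z_{t,j},Z)\le d]\le|Z|\,d$ for all $d>0$.

Put $V_t=\sum_jv_{t,j}$ and $M=3L(|Z|+2)/\delta$. Recall that $\sum_tt^{-3/2}<3$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{t=1}^nV_t\,t^{-3/2}\le M\quad\text{and}\quad\operatorname{dist}(z_{t,j},Z)>\frac1{Mt^{3/2}}\ \text{ for all }t,j.\tag{3}$$

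We show that (3) implies stability.

**A decaying envelope.** Let $H_t=\sum_{s=1}^t1/V_s$ and $g_t=\exp(-H_t/(2L+2))$, with $g_0=1$. By Cauchy–Schwarz and (3),

$$t^2\le H_t\sum_{s\le t}V_s\le H_tMt^{3/2},$$

so $\sqrt t\le MH_t$. Consequently

$$Mt^{3/2}g_t\le M^4H_t^3e^{-H_t/(2L+2)}\le G:=16(L+1)^3M^4.$$

With (3), this gives

$$V_tg_t\le G\quad\text{and}\quad\operatorname{dist}(z_{t,j},Z)>g_t/G.\tag{4}$$

Put $Q=4\kappa BLG$. Then $Q\le cBL^8/\delta^4$ for $c=41472\,\kappa(|Z|+2)^4$. So it suffices to treat perturbations of $\mathbf x_0$ of norm at most $Q^{-(L+1)}$.

**Propagating a perturbation.** Let $e_{t,j}$ be the absolute change in $z_{t,j}$ caused by the perturbation. For neuron $j$, write $k=L+1-j\ge1$ and $R_t=Q^{-k}g_t^{k+1}/G$. We claim that

$$e_{t,j}\le v_{t,j}R_t\qquad(1\le t\le n).\tag{5}$$

By (4), inequality (5) implies

$$e_{t,j}\le(g_t/Q)^k<\operatorname{dist}(z_{t,j},Z).\tag{6}$$

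At $(t,j)=(n,L)$, this shows that the verdict is unchanged.

We prove (5) by induction on $j$ and then on $t$. By (6) and the bound on the perturbation, each lower neuron changes by at most $(g_t/Q)^{k+1}$ at every time $t\ge0$. Their total contribution to $e_{t,j}$ is therefore at most $2B(L-1)(g_{t-1}/Q)^{k+1}$. We will also use the identity

$$2\kappa BL\,(g_t/Q)^{k+1}=R_t/2.$$

For $t=1$, the neuron's own initial error contributes at most $BQ^{-(k+1)}$. So $e_{1,j}\le R_0/2$. Since $g_1^{k+1}\ge e^{-1/2}>1/2$, we get $e_{1,j}\le R_1\le v_{1,j}R_1$.

For $t\ge2$, (6) shows that no point of $Z$ lies between the two pre-activations at time $t-1$. Taylor's theorem and (2) give

$$\begin{aligned}e_{t,j}&\le a_j\sigma'(z_{t-1,j})\,e_{t-1,j}+\kappa B\,e_{t-1,j}^2+2B(L-1)(g_{t-1}/Q)^{k+1}\\&\le(v_{t,j}-1)R_{t-1}+R_{t-1}/2,\end{aligned}$$

where we used $2k\ge k+1$. Since $k+1\le L+1$, we conclude that

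$$\frac{e_{t,j}}{v_{t,j}}\le\Big(1-\frac1{2v_{t,j}}\Big)R_{t-1}\le e^{-1/(2V_t)}R_{t-1}\le R_t.\qquad\square$$

### Proof of Lemma 2

We pass to a stationary process, as in the correspondence principle of Furstenberg (1977). We then use the classical idea that monotone interval maps preserve quantiles along stationary orbits (cf. Arnold 1998).

**A stationary counterexample.** Suppose that the lemma fails for some $\eta$. For each $m$, take a counterexample, and pad its letter and state sequences by constants outside $1,\dots,m$. Let $T$ be uniform in $\{1,\dots,m\}$ and independent of $(\theta,\mathbf x_0)$. Let $P_m$ be the law of

$$\big(\theta,\ (c_{T+t})_{t\in\mathbb Z},\ (\mathbf x_{T+t})_{t\in\mathbb Z}\big)$$

on the compact space $\Omega=\Theta\times\Gamma^{\mathbb Z}\times([0,1]^d)^{\mathbb Z}$. Let $P$ be a weak limit point of $(P_m)$. From now on, $\theta$, $c_t$ and $\mathbf x_t$ denote the coordinates of $\Omega$.

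The shift $S$ changes $P_m$ by at most $1/m$ in total variation, so it preserves $P$. The closed condition $\mathbf x_1=F(\theta,c_1,\mathbf x_0)$ has $P_m$-probability at least $1-1/m$, so it holds $P$-almost surely.

Let $k\ge1$, and let $U\subseteq\{c_0=c_k\}$ be an event that depends on finitely many letters. Under $P_m$, the event $U$ is determined by $T$. Hence

$$\mathbb E_{P_m}\big[1_U\|\mathbf x_0-\mathbf x_k\|\big]\ge\eta\,(P_m(U)-k/m).$$

Both $1_U$ and the integrand are continuous, so

$$\mathbb E_P\big[1_U\|\mathbf x_0-\mathbf x_k\|\big]\ge\eta\,P(U).\tag{7}$$

**The letters and the invariants determine the state.** Let $\mathcal I$ be the $\sigma$-field of $S$-invariant sets. Let $\mathcal G$ be generated by $\mathcal I$ and all the letters. Then $S^{-1}\mathcal G=\mathcal G$, and $\theta$ is $\mathcal I$-measurable. We show by induction on $j$ that $x_{0,j}$ is $\mathcal G$-measurable up to null sets.

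By the induction hypothesis, $x_{1,j}=f_\omega(x_{0,j})$ for a nondecreasing function $f_\omega$ that depends $\mathcal G$-measurably on $\omega\in\Omega$. Let $\Phi(\omega,\cdot)$ be the conditional distribution function of $x_{0,j}$ given $\mathcal G$.

By invariance, $\Phi(S\omega,\cdot)$ is the conditional distribution function of $x_{1,j}$. It therefore describes the image under $f_\omega$ of the conditional law of $x_{0,j}$. Since $f_\omega$ is nondecreasing, almost surely

$$\Phi(S\omega,f_\omega(y))\ge\Phi(\omega,y)\quad\text{for all }y.$$

Thus the quantile $q(\omega)=\Phi(\omega,x_{0,j}(\omega))$ satisfies $q\circ S\ge q$. The two sides have the same expectation, so they are equal almost surely. Hence $q$ is $\mathcal I$-measurable up to null sets.

Every real random variable is almost surely recovered from its quantile by the generalized inverse of its distribution function. So

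$$x_{0,j}=\inf\{y\mid\Phi(\omega,y)\ge q(\omega)\}$$

almost surely. This completes the induction.

**Recurrence.** By martingale convergence, there are $n$ and a random vector $\mathbf y$, measurable with respect to $\mathcal I$ and $c_{-n},\dots,c_n$, such that $\mathbb E\|\mathbf x_0-\mathbf y\|<\eta/2$.

Let $R$ be the least $k\ge1$ with $c_{k-n}\cdots c_{k+n}=c_{-n}\cdots c_n$. By Poincaré recurrence, $R$ is finite almost surely. On each cylinder given by $c_{-n}\cdots c_n$, the map $S^R$ is the first-return map, so it preserves $P$. Also $\mathbf y\circ S^R=\mathbf y$. Therefore

$$\mathbb E\|\mathbf x_0-\mathbf x_R\|\le2\,\mathbb E\|\mathbf x_0-\mathbf y\|<\eta.$$

Summing (7) over the events $U=\{R=k\}$ gives $\mathbb E\|\mathbf x_0-\mathbf x_R\|\ge\eta$, a contradiction.

If $|\Gamma|=1$, then $R=1$. The argument then needs (7) only for $k=1$, which proves the last clause. $\square$

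### Proof of Theorem 1

**$1\Rightarrow2$.** We increase the gain in the encoding of Luo et al. (2022). Use one neuron per sub-formula, placed after the neurons of its own sub-formulae. Let a superscript $-$ denote the value at the preceding step, and define $y$ as follows.

| sub-formula $\varphi$ | $p$ | $\top$ | $\bot$ | $\neg\psi$ | $\psi\wedge\chi$ | $\mathsf X\psi$ | $\psi\,\mathsf U\,\chi$ |
|---|---|---|---|---|---|---|---|
| $y$ | $p$ | $1$ | $0$ | $1-\psi$ | $\psi+\chi-1$ | $\psi^-$ | $\psi+2\chi+\varphi^--1$ |

On correct Boolean arguments, $y$ is an integer, and $y\ge1$ iff $\varphi$ holds. Give the neuron the pre-activation $\frac12+g(y-\frac12)$. Choose the gain $g>0$ so that $\sigma(g/4)\ge\frac{15}{16}$ and $\sigma(1-g/4)\le\frac1{16}$.

Suppose all arguments are within $\frac1{16}$ of their truth values. Then $y$ is within $\frac14$ of its correct value. So the pre-activation is at least $\frac12+\frac g4$ if $\varphi$ holds, and at most $\frac12-\frac g4$ otherwise.

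Sufficiently small changes to the parameters move every pre-activation by at most $\frac12$, for all arguments in $[0,1]$. By induction, every neuron then stays within $\frac1{16}$ of its truth value on every trace.

**$2\Rightarrow3\Rightarrow4$.** The first implication is immediate. For the second, fix $W$ and draw $\mathbf b$ uniformly from a bounded set of positive measure on which the language is $\Lambda$. This ensemble has gap 1.

**$4\Rightarrow1$.** Let $\rho$ have gap $2\gamma$ and density $f$. Choose $B\ge1$ so that the event "all parameters lie in $[-B,B]$ and $f\le B$" has probability at least $1-\gamma/2$. Condition $\rho$ on this event. Each acceptance probability changes by at most $\gamma/2$, so the gap is still at least $\gamma$.

There is now a constant $D\ge1$ such that every measurable $Y\ge0$ satisfies

$$\mathbb E_\rho Y\le D\,\sup_W\,\mathbb E_{\mathbf b}\,Y(W,\mathbf b).\tag{8}$$

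Here $W$ ranges over weights bounded by $B$, and $\mathbf b$ is uniform in $[-B,B]^L$.

Write $u\sim u'$ if $uw\in\Lambda\Leftrightarrow u'w\in\Lambda$ for every nonempty $w$. Put $\varepsilon=\varepsilon(\gamma/(3D))$ and $\eta=\gamma\varepsilon/3$.

**Lemma 3.** *If $u$ and $u'$ end in the same letter and $\mathbb E_\rho\|\mathbf x(u)-\mathbf x(u')\|<\eta$, then $u\sim u'$.*

*Proof.* Fix a nonempty $w$. A cascade can give different verdicts on $uw$ and $u'w$ only if $\|\mathbf x(u)-\mathbf x(u')\|>\varepsilon$, or if it is not $\varepsilon$-stable at $(u,w)$. The first event has probability at most $\gamma/3$ by Markov's inequality. The second has probability at most $\gamma/3$ by Lemma 1 and (8). Hence $|p_\rho(uw)-p_\rho(u'w)|<\gamma$. $\square$

*Regularity.* Apply Lemma 2 with the following data:

- $\Theta$ is the set of cascades of width $L$ with parameters in $[-B,B]$;
- $\Gamma=\Sigma\times\Sigma$ records the preceding and current letters;
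- $F$ performs one step on two copies of the same cascade, so $d=2L$.

Let $m$ be the resulting bound. Suppose that $u\not\sim u'$, and let $w$ be a shortest nonempty word separating them. Assume that $|w|\ge m+2$.

Start from the random pair $(\mathbf x(uw_1),\mathbf x(u'w_1))$, and feed it the letters $(w_i,w_{i+1})$ for $1\le i\le m$. Lemmas 2 and 3 give positions $2\le s<t\le m+1$ with

$$uw_{\le s}\sim uw_{\le t}\quad\text{and}\quad u'w_{\le s}\sim u'w_{\le t}.$$

The suffix $w_{>t}$ is nonempty, so the shorter word $w_{\le s}w_{>t}$ also separates $u$ from $u'$. This is a contradiction.

Thus words of length at most $m+1$ separate all inequivalent pairs, and $\sim$ has finite index. The Myhill–Nerode class of $u$ is determined by its $\sim$-class and by whether $u\in\Lambda$. So $\Lambda$ is regular.

*Absence of counters.* Fix $u$ and a nonempty $v$. Apply the last clause of Lemma 2 to the map that reads $v$ after the last letter of $v$, starting from $\mathbf x(uv)$. By Lemma 3, $uv^n\sim uv^{n+1}$ for some $n$. Hence $uv^{n+1}$ and $uv^{n+2}$ reach the same state of the minimal automaton. This automaton is therefore counter-free, and Property 1 applies. $\square$

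### Proof of Corollary 1

Let $E_k$ be the set of biases for which every output is at distance at least $1/k$ from $1/2$. Each output is continuous in $\mathbf b$, so $E_k$ is closed and its boundary is nowhere dense.

On a ball contained in $E_k$, no output can cross $1/2$. The language is thus constant on the ball, and it is definable by Theorem 1. All exceptions lie in the meager set $\bigcup_k\partial E_k$. $\square$

### Proof of Theorem 2

We adapt the quadratic bound for one-way Las Vegas communication of Hromkovič and Schnitger (2001).

Let $\varepsilon=\varepsilon(\mu/2)$, and draw $\mathbf b$ uniformly among the biases in $[-B,B]^L$ that yield $\Lambda$. By Lemma 1, the cascade is $\varepsilon$-stable at any given $(u,w)$ with probability at least $1/2$.

Partition $[0,1]^L$ into $\lceil1/\varepsilon\rceil^L$ boxes of diameter at most $\varepsilon$. Given $\mathbf b$, the *cell* of $u$ consists of its last letter, if any, and the box containing $\mathbf x(u)$. There are at most $K=(|\Sigma|+1)\lceil1/\varepsilon\rceil^L$ cells. If the cascade is stable at $(u,w)$, then all words $u'$ in the cell of $u$ agree on whether $u'w\in\Lambda$.

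Take words $u_1,\dots,u_N$ that are pairwise inequivalent under $\sim$. Build a binary tree whose root holds all of them. Label each node holding at least two words by a nonempty $w$ that separates two of them, and split the node according to whether $u_iw\in\Lambda$. Give each edge the weight $|\text{child}|/|\text{parent}|$. The weights on every path from the root to a leaf multiply to $1/N$.

Let $P_i(\mathbf b)$ be the product of the weights on the path to $u_i$, restricted to the edges leaving nodes whose label $w$ makes the cascade *unstable* at $(u_i,w)$. Each edge is included with probability at most $1/2$. Hence $\mathbb E\log P_i\ge-\frac12\log N$, and Jensen's inequality gives $\mathbb E P_i\ge N^{-1/2}$.

Now fix $\mathbf b$ and a cell, and descend the tree at random. If all the $u_i$ in the cell agree on the label of the current node, follow their answer. Otherwise, choose a child according to the edge weights. This descent reaches each $u_i$ in the cell with probability at least $P_i$. So the $P_i$ sum to at most 1 within each cell, and $\sum_iP_i\le K$.

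Taking expectations gives $N^{1/2}\le K$. The minimal automaton thus has at most $2K^2$ states, which is the stated bound. It is counter-free by Theorem 1. $\square$

### Proof of Theorem 3

Let a smooth ensemble with self-weights at most 1 decide $\Lambda$ with a positive gap. Condition it as in the proof of Theorem 1. Then (8) holds with the supremum restricted to such self-weights. For these $W$, define

$$\Delta_j(T)=\sup_{W,\,u,\,u',\,|v|\ge T}\ \mathbb E_{\mathbf b}\,|x_j(uv)-x_j(u'v)|.$$

We show by induction on $j$ that $\Delta_j(T)\to0$.

Fix $N<T$. Let $h_1,\dots,h_N$ be the inputs that neuron $j$ receives from the letters and the lower neurons during the last $N$ steps of $uv$. They do not depend on $b_j$. Let $y_t(b,x)$ be the orbit of $y\mapsto\sigma(a_jy+h_t+b)$ from $y_0=x$.

Since $0\le a_j\le1$ and $\sigma$ is nondecreasing and 1-Lipschitz, induction on $t$ gives

$$y_t(b,1)\le y_t(b+1/N,\,0)+(N-t)/N.$$

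Because $y_N$ takes values in $[0,1]$, it follows that

$$\int_{-B}^B\big(y_N(b,1)-y_N(b,0)\big)\,db\le\int_{-B}^B\big(y_N(b+1/N,0)-y_N(b,0)\big)\,db\le\frac1N.$$

By monotonicity, this bounds the effect of changing the neuron's state $N$ steps before the end. Replacing the inputs by those arising from $u'v$ changes the result by at most the sum of the input differences. Hence

$$\Delta_j(T)\le\frac1N+2BN\sum_{k<j}\Delta_k(T-N).$$

Letting $T\to\infty$ and then $N\to\infty$ completes the induction.

By (8) and Lemma 3, there is $T$ such that $uv\sim u'v$ whenever $|v|\ge T$. So membership of a trace depends only on its first $T+1$ states, or on the whole trace if it is shorter. Such a language is a Boolean combination of formulae $\mathsf X^ip$ and $\mathsf X^i\top$.

Conversely, the construction for $1\Rightarrow2$ gives every $\mathsf U$-free formula zero self-weights. Small noise on its biases yields the required ensemble.

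Finally, let $\sigma$ be clipped, and use that construction with any gain $1<g<a$. On Boolean arguments, every pre-activation is at least $(1+g)/2>1$ or at most $(1-g)/2<0$. These strict inequalities survive small changes to all parameters, so all neurons stay Boolean and correct. The unperturbed self-weights are $0$ and $g$, so the perturbed ones stay below $a$. $\square$

### Proof of Theorem 4

The ensemble has gap $\gamma$ and satisfies (8) with $D=(B/r)^L$. By the proof of Theorem 1, line 4 builds the minimal automaton of $\Lambda$, and this automaton is counter-free. Line 5 is effective by Property 1.

For each word, the accepting biases form a computable Boolean combination of rational half-spaces. So $p_\rho$ is computable, and line 4 is effective.

For line 3, fix $m$ and a word in $\Gamma^m$. The vector $(\mathbb E\|\mathbf x_s-\mathbf x_t\|)_{s<t}$ lies in the convex hull of the compact set of corresponding vectors for single orbits. By Carathéodory's theorem, it suffices to consider random pairs $(\theta,\mathbf x_0)$ that take at most $m^2$ values.

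The conclusion of Lemma 2 for a given $m$ is then a first-order sentence over the real field, and hence decidable (Tarski 1951). We test $m=2,3,\dots$ in turn. Lemma 2 guarantees that the search stops. $\square$

### Proof of Corollary 2

Let $E=\{\theta\mid\Lambda_\theta=\Lambda\}$. By Theorem 1, $E$ has positive prior probability iff $\Lambda$ is definable. A prior-null set is posterior-null, which proves the second statement.

For the first, we use the argument of Doob (1949). Draw $\theta$ from the prior, and generate the data from $\Lambda_\theta$. Almost surely, every trace occurs infinitely often and its majority label is eventually correct. So the infinite data sequence determines whether $\theta\in E$.

By martingale convergence, the posterior probability of $E$ tends to $1_E(\theta)$ almost surely. Conditioned on $E$, which has positive probability, the data are distributed as noisy examples of $\Lambda$. $\square$

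### Proof of Theorem 5

It suffices to use rational weights with all self-weights in $[0,1]$. Indeed, the preceding value of a lower neuron or input can be supplied by a delay neuron with weight 1. A same-step weight outside $[-1,2]$ can be split among several copies of its source.

By Property 1 and the table above, taken with gain 1, every first-order property of the prefix read so far is available as an exact Boolean signal. These signals use only the self-weights 0 and 1.

**A non-regular language.** Encode three letters $\circ,\triangleright,\triangleleft$ by states over two propositions. A word is *well-formed* if it has the form $\beta_1\cdots\beta_k$ with $k\ge1$, where

$$\beta_i=\circ^{m_i}\triangleright\circ^{n_i}\triangleleft\quad\text{and}\quad n_k=0.$$

Put $\ell_i=|\beta_i|-1$ and $\lambda_i=2^{-n_i}$. A block $i\ge2$ is *faulty* unless $n_i=n_{i-1}-1$ and $\ell_i\ge2^{n_{i-1}}$. Let $\Lambda$ consist of the well-formed words with no faulty block.

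For $n\ge1$, the prefix $\triangleright\circ^n\triangleleft$ can be extended to a word of $\Lambda$, but only by at least $2^n$ letters. In a regular language, shortest accepting extensions have bounded length. So $\Lambda$ is not regular.

Let $[\triangleright]$ and $[\triangleleft]$ indicate the current letter. Let $\mathsf{ok}$ indicate that the prefix is well-formed. Let $\mathsf f$ indicate an occurrence of $\triangleleft$ other than the first. Add the following neurons, in reading order:

$$\begin{aligned}
\mathsf r&=\sigma(\mathsf r^-/2+[\triangleright]),&\mathsf g&=\sigma(\mathsf r^-+[\triangleleft]-1),\\
\mathsf h&=\sigma(\mathsf h^-+\mathsf g^--[\triangleleft]),&\mathsf y&=\sigma(\mathsf y^-+\mathsf h-[\triangleleft]),\\
\mathsf p_\pm&=\sigma\big(\pm(\mathsf g-2\mathsf h^-)-2(1-\mathsf f)\big),&\mathsf p_0&=\sigma(\mathsf f-\mathsf y^-),\\
\mathsf e&=\sigma(\mathsf e^-+\mathsf p_++\mathsf p_-+\mathsf p_0),&\mathsf d&=\sigma(\mathsf d^-+2\mathsf e),\\
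\mathsf{out}&=\sigma(\mathsf{ok}-\mathsf d).
\end{aligned}$$

If the word is not well-formed, then $\mathsf{out}=0$. Suppose that it is well-formed.

The neuron $\mathsf g$ equals $\lambda_i$ at the end of block $i$, and is 0 elsewhere. The neurons $\mathsf h$ and $\mathsf y$ are reset to 0 at every $\triangleleft$. So at the end of a block $i\ge2$,

$$\mathsf h^-=\lambda_{i-1}\quad\text{and}\quad\mathsf y^-=\min(1,\ell_i\lambda_{i-1}).$$

The penalties $\mathsf p_+,\mathsf p_-,\mathsf p_0$ thus vanish except at the ends of faulty blocks. If no block is faulty, then $\mathsf{out}=1$.

Otherwise, let $i$ be the last faulty block. There are two cases:

- If $n_i\ne n_{i-1}-1$, then $\lambda_i$ and $2\lambda_{i-1}$ are distinct powers of two. So $\mathsf p_++\mathsf p_-\ge\lambda_i/2$.
- Otherwise $\ell_i<2^{n_{i-1}}$. So $\mathsf p_0\ge\lambda_{i-1}=\lambda_i/2$.

In both cases, $\mathsf e\ge\lambda_i/2$ from the end of block $i$ onward. If $i=k$, then $\lambda_i=1$, and $\mathsf d$ reaches 1 at once. If $i<k$, then block $i+1$ is not faulty. It lasts at least $1/\lambda_i$ steps, so $\mathsf d$ again reaches 1. Hence $\mathsf{out}=0$, and the cascade outputs exactly the indicator of $\Lambda$.

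**No interpretation algorithm.** Let $\mathcal M$ be a deterministic two-counter machine started with zero counters. Whether it halts is undecidable (Minsky 1967).

Use extra propositions to write a sequence of configurations on the $n_1$ positions between the first $\triangleright$ and the first $\triangleleft$. A configuration is a control state followed by one segment $\triangleright_l\circ^{k_l}\triangleleft_l$ for each counter $l\in\{1,2\}$, where $k_l$ is the counter's value.

Extend well-formedness by the following first-order conditions:

- the extra propositions spell such a sequence on those positions and are false elsewhere;
- the first configuration is initial, and only the last is halting;
- consecutive control states respect the instructions and their zero tests.

For each counter, add copies $\mathsf r_l,\mathsf g_l,\mathsf h_l$ of the first three neurons, driven by $\triangleright_l$ and $\triangleleft_l$. At each $\triangleleft_l$ after the first, the counter has been updated correctly iff $\mathsf g_l=\tau\,\mathsf h_l^-$. The factor $\tau\in\{\frac12,1,2\}$ is prescribed by the preceding configuration.

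Let the first-order signal $\mathsf f_{l,\tau}$ mark the positions where factor $\tau$ is prescribed. Add the penalties

$$\sigma\big(\pm(\mathsf g_l-\tau\,\mathsf h_l^-)-2(1-\mathsf f_{l,\tau})\big)$$

to the input of $\mathsf e$. Any nonzero penalty is at least $\mathsf g_l/2\ge\lambda_1/2$. Call block 1 faulty if such a penalty occurs. The preceding analysis then applies unchanged, so the cascade accepts exactly the well-formed words without faulty blocks, and its output is always 0 or 1.

If $\mathcal M$ does not halt, this language is empty. If $\mathcal M$ halts, then its run fixes the written sequence, the number of blocks and every $n_i$. The language is then a finite concatenation of fixed words and copies of $\circ^*$, so it is nonempty and star-free.

In both cases the language is definable. Computing an equivalent formula and testing its satisfiability would decide whether $\mathcal M$ halts. $\square$
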